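# The Value of Channel Forecasts for Heterogeneous Client Sampling in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Client sampling rules for wireless federated learning (FL) are often tuned to fixed upload times. This paper determines how far they can be improved when the channel changes. Training lasts $B$ blocks, each client's upload rate varies arbitrarily within a factor $\rho$, and the server sees $H$ blocks ahead, counting the current one. We measure an algorithm by the worst ratio of its excess loss at the deadline to that of the best algorithm that knows all rates in advance. All results concern synchronous FL with a fixed local workload, strongly convex tasks with mean-square smooth stochastic gradients, and the limit of long blocks. When the uplink is the bottleneck, we find the optimal ratio up to absolute constants for every client population and every $\rho,B,H$. For $N$ identical clients it is

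$$\Theta\Big(\min\Big\{N,\ \sqrt\rho,\ 1+\big(\rho(B-H)/H\big)^{1/3}\Big\}\Big).$$

Thus, for $N\ge\sqrt\rho$ identical clients, forecasts shorter than $B/\sqrt\rho$ gain only a constant factor, and forecasting a fixed proper fraction of the horizon still leaves a ratio of order $\rho^{1/3}$. We also construct large systems on which every rule that uses only the current channel has ratio at least $(1-o(1))\rho$. This includes the rule of Luo et al., even when it is re-optimized in every block.

**Index Terms**—Federated learning, client sampling, time-varying channels, channel forecasts, lower bounds, competitive analysis.

## 1 Introduction

In federated learning, a server trains a model on data that remain with its clients [2]. Over a wireless network the clients share one uplink, so only a few take part in each round. Clients differ both in how much their data matter and in how long their uploads take, which makes the choice of participants important.

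Luo, Xiao, Wang, Huang and Tassiulas [1] treat these two kinds of heterogeneity together. They draw $K$ clients per round from a distribution $\boldsymbol q$, share the bandwidth $f_{tot}$ among them, and choose $\boldsymbol q$ to minimize an estimate of the training time. When the sampling term dominates their convergence bound, the solution is

$$q_i\ \propto\ \frac{p_iG_i}{\sqrt{Kt_i/f_{tot}+\tau_i}},$$

where $p_i$ is a data weight, $G_i$ a gradient bound, $t_i$ a communication time and $\tau_i$ a computation time.

This distribution is computed once, and [1] leaves an online version for changing channels as future work. A server could recompute $\boldsymbol q$ after every change. It could also remember which clients it has heard from, or use a forecast of the channel. We ask what each of these is worth.

**Key Question:** *How close can client sampling come to the best schedule in hindsight, and how does the answer depend on the forecast length and on the clients' heterogeneity?*

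There are three difficulties. (1) A convergence upper bound cannot show that improvement is impossible, so we need a measure of participation that governs all algorithms. (2) Once the server identifies a poorly served client, it can give that client the whole uplink, so a hard instance must hide such clients for a long time. (3) A matching algorithm must handle arbitrary client weights and a nonlinear round time.

Our results hold for the synchronous model of Section 3, under the convexity and smoothness assumptions of Section 4.1, in the limit of long blocks.

- *Exact Benchmark:* We find the leading constant of the minimax loss on every channel trace that is known in advance (Theorem 1).

- *Lower Bound for All Algorithms:* We define an explicit integer $\Lambda$ from the client parameters and $\rho,B,H$. If the uplink is the bottleneck, every algorithm loses a factor of at least $\Lambda/450$ against the benchmark on some trace (Theorem 2).

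- *Matching Algorithm:* We give an algorithm that loses at most $72\Lambda+76$, for arbitrary computation times and any $K$ (Theorem 3).

- *Sampling Principles:* In the worst case over systems, reacting only to the current channel is no better than ignoring it (Theorem 4). For many identical uplink-limited clients, memory lowers the ratio from $\rho$ to order $\rho^{1/2}$, and forecasting a fixed proper fraction of the horizon lowers it to order $\rho^{1/3}$. Neither exponent can be improved (Corollary 1).

**Table 1: Key notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $B,\ D$ | number and length of blocks | $m_i$ | share of client $i$ |
| $H$ | forecast window | $x_i$ | service of client $i$ |
| $J=B-H$ | blocks unseen at the start | $X(g)$ | service region of a block |
| $g_i^{(b)}\in[1,\rho]$ | rate gain in block $b$ | $\Phi^*$ | clairvoyant optimum |
| $\tau_i,\ t_i$ | computation and worst upload time | $R^*$ | optimal competitive ratio |

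## 2 Related Work

The first related line of work assumes fixed costs. Sampling in proportion to importance divided by the square root of cost is the classical allocation of stratified sampling [3]. Importance sampling of clients is studied in [4] and combined with system costs in [1]. Mohri et al. [5] prove a lower bound for convex optimization with fixed query costs, and Tyurin and Richtárik [6] find optimal time complexities for fixed worker speeds. Forecasts play no role in these models.

A second line schedules FL clients over changing channels by Lyapunov optimization [7], [8]. These works optimize proxies for learning performance under power or energy constraints, and the optimality guarantee in [7] assumes i.i.d. channel gains.

Mathematically, the closest work is online fair division, because our loss reduces to the reciprocal of a weighted harmonic mean. For harmonic welfare among $N$ agents whose *total values are known*, Barman, Khan and Maiti [10] proved a lower bound with exponent $1/3$ in $N$. Huang, Lee, Shu and Wang [11] then showed that the ratio is $\sqrt N$ up to lower-order factors. Our information model is different: totals are unknown, rates lie in a bounded range, and the server looks ahead. Both exponents appear in our answer, with $\rho$ in place of $N$, and each is tight in its own range of $H$. We know of no earlier tight bound in terms of the forecast window, or of one that holds for every weight vector in this model.

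We borrow several ideas. Crediting agents with a reserved allocation before running a greedy rule comes from Banerjee et al. [9], and Lemma 2 is a primal-dual argument of the kind used in [9], [12]. A separate allocation for starved agents appears in [10], [11]. Nested hard instances that hide the neediest agent follow [9], [11], [13]. Algorithm 1 uses the variance reduction of [14], [15], and Theorem 1(b) is a van Trees argument [16].

Section 3 gives the model, and Section 4 reduces learning to an allocation problem. Section 5 proves the matching bounds. Section 6 evaluates them on specific systems, and Section 7 concludes.

## 3 Preliminaries and System Model

We use the synchronous system of [1] and let its communication times change.

### 3.1 Federated Learning

There are $N$ clients with weights $p_i>0$ summing to one. The server minimizes $F(w)=\sum_ip_iF_i(w)$ over $\mathbb R^d$, with minimizer $w^*$ and minimum $F^*$. Client $i$ evaluates unbiased stochastic gradients $\nabla F_i(w,\xi)$ on independent samples $\xi$.

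In each round the server selects a set $S$ of at most $K$ clients. Each selected client makes at most $E$ gradient evaluations, on fresh samples or on samples it drew earlier. Unselected clients do not compute. Selection, query points and aggregation may be randomized and may depend on the whole history. Sampling with replacement as in [1] is included, since a repeated draw only changes an aggregation weight.

### 3.2 Client Sampling over Time-Varying Wireless Networks

#### 3.2.1 Channel and Forecast Model

Training lasts $B$ blocks of length $D$, and each round lies within one block. We normalize the total bandwidth to one. In block $b$, client $i$ needs time $t_i/g_i^{(b)}$ to upload with the full bandwidth, where $t_i>0$ and $g_i^{(b)}\in[1,\rho]$. Its computation time $\tau_i\ge0$ is fixed.

The *trace* $\boldsymbol g=(g^{(1)},\dots,g^{(B)})$ is arbitrary and is fixed before training. At the start of block $b$, the server knows the gains through block $\min\{b+H-1,B\}$. Thus $H=1$ means no forecast, and $H=B$ is *clairvoyant*. All other system parameters are known.

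We call the system *uplink-limited* if $\tau_i\le t_i/\rho$ for all $i$.

#### 3.2.2 Round Time

As in [1], bandwidth is divided so that the selected clients finish together. Under gains $g$, the round time $T_g(S)$ is the root $T>\max_{i\in S}\tau_i$ of

$$\sum_{i\in S}\frac{t_i/g_i}{T-\tau_i}=1. \tag{1}$$

It increases with $S$, decreases with $g$, and satisfies

$$\max\Big\{\max_{i\in S}\tau_i,\ \sum_{i\in S}\frac{t_i}{g_i}\Big\}\le T_g(S)\le\max_{i\in S}\tau_i+\sum_{i\in S}\frac{t_i}{g_i}. \tag{2}$$

#### 3.2.3 Service Region

A client that takes part in $n_i$ rounds receives *service* $x_i=t_in_i/D$. The service vector of one block lies in

$$X(g)=\Big\{x:\ x_i=t_i\sum_{S\ni i}\nu_S,\quad \nu\ge0,\quad \sum_{1\le|S|\le K}\nu_ST_g(S)\le1\Big\}, \tag{3}$$

where $\nu_S$ is the number of rounds with set $S$ per unit time. This region is compact and convex, and it grows with $g$. It is closed under decreasing coordinates toward zero, because removing a client shortens a round. By (2),

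$$\sum_i x_i/g_i\le1\qquad\text{for all }x\in X(g). \tag{4}$$

A *plan* is a sequence $x^{(b)}\in X(g^{(b)})$, and its total service is $\sum_bx^{(b)}$.

### 3.3 Problem Formulation

Let $\sigma_i^2>0$ bound the variance of client $i$'s stochastic gradient. Define its *share* by

$$m_i=\frac{p_i\sigma_i\sqrt{t_i}}{Z},\qquad Z=\sum_jp_j\sigma_j\sqrt{t_j},$$

and write $m(C)=\sum_{i\in C}m_i$. When computation times vanish, $m_i$ is the fraction of airtime that the rule of [1] gives to client $i$, with $\sigma_i$ in place of $G_i$.

For an algorithm with output $\hat w$, define the normalized loss

$$\ell(\mathrm{Alg},\boldsymbol g)=\limsup_{D\to\infty}\ \frac{2\mu ED}{Z^2}\ \sup_{\text{tasks}}\ \mathbb E[F(\hat w)-F^*].$$

The supremum is over the $\mu$-strongly convex tasks of Section 4.1, and all parameters except $D$ stay fixed in the limit. Let $\ell^*(\boldsymbol g)$ be the infimum of this loss over clairvoyant algorithms. We want to determine

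$$\textbf{P1:}\qquad R^*=\inf_{\mathrm{Alg}\text{ with window }H}\ \ \sup_{\boldsymbol g}\ \frac{\ell(\mathrm{Alg},\boldsymbol g)}{\ell^*(\boldsymbol g)}.$$

When all $\tau_i=0$, service is proportional to bandwidth. Then $R^*$ also measures the extra bandwidth needed to match the clairvoyant loss at the same deadline.

## 4 Convergence Bound for Arbitrary Client Participation

This section shows that the best attainable loss depends only on the total service of each client.

### 4.1 Machine Learning Model Assumptions

Fix $0<\mu\le L$ and $r>0$. A task may have any dimension. It satisfies $\|w^*\|\le r$ and the following, for all $i,v,w$.

**Assumption 1.** $F_i$ is $L$-smooth.

**Assumption 2.** $F_i$ is $\mu$-strongly convex.

**Assumption 3.** $\mathbb E\|\nabla F_i(w,\xi)-\nabla F_i(w)\|^2\le\sigma_i^2$.

**Assumption 4.** $\mathbb E\|\nabla F_i(v,\xi)-\nabla F_i(w,\xi)\|^2\le L^2\|v-w\|^2$.

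Assumptions 1–3 are those of [1]. Assumption 4, mean-square smoothness, is additional. It holds for regularized linear and logistic regression with bounded features, and it lets the server reuse gradients collected much earlier.

### 4.2 Aggregation with an Arbitrary Plan

Put $k=\lceil D^{2/3}\rceil$, $\eta=2\ln k/(\mu k)$ and $D'=D-3k\sum_i(\tau_i+t_i)$.

> **Algorithm 1: FL with an Arbitrary Plan**
>
> 1. *Anchor.* At the start of block 1, run $k$ steps of stochastic gradient descent (SGD) from $0$, with step size $\eta$ and gradient $\sum_ip_i\nabla F_i(w,\xi_i)$. Call the result $\bar w$.
> 2. *Collection.* In block $b$, represent the planned service by frequencies $\nu_S$ as in (3), and run $\lfloor D'\nu_S\rfloor$ rounds with each set $S$. A selected client returns the mean of $E$ fresh gradients at $\bar w$.
> 3. *Aggregation.* Let $\hat v=\sum_ip_i\hat v_i$, where $\hat v_i$ is the mean of client $i$'s replies in Step 2.
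> 4. *Correction.* At the end of block $B$, run $k$ SGD steps from $\bar w$, with step size $\eta$ and gradient $\hat v+\sum_ip_i[\nabla F_i(w,\xi_i)-\nabla F_i(\bar w,\xi_i)]$. Output the last iterate $\hat w$.

Each SGD step draws fresh samples. Steps 1 and 4 use at most $3k$ single-client rounds per client, so they fit in the reserved time $D-D'=o(D)$.

**Lemma 1.** *Let $f$ be $L$-smooth and $\mu$-strongly convex with minimizer $u$. Suppose that an unbiased gradient at $w$ has variance at most $v_0+2L^2\|w-u\|^2$. For $\eta\le\mu/(3L^2)$, SGD satisfies*

$$\mathbb E\|w_k-u\|^2\le e^{-\eta\mu k}\|w_0-u\|^2+\eta v_0/\mu .$$

*Proof.* Expanding one step gives

$$\mathbb E\|w_{j+1}-u\|^2\le(1-2\eta\mu+3\eta^2L^2)\,\mathbb E\|w_j-u\|^2+\eta^2v_0 .$$

The factor in parentheses is at most $1-\eta\mu$, and iterating proves the claim. ∎

### 4.3 Convergence Result

For a set $C$ of clients, define $\Phi_C(x)=\sum_{i\in C}m_i^2/x_i$, with $1/0=\infty$. We omit the subscript when $C$ contains all clients. By the Cauchy–Schwarz inequality,

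$$\Phi_C(x)\ \ge\ \frac{m(C)^2}{\sum_{i\in C}x_i}. \tag{5}$$

Let $\Phi^*=\Phi^*(\boldsymbol g)$ be the minimum of $\Phi$ over the total services of all plans.

**Theorem 1 (Exact Loss).**

*(a) Suppose that a plan does not depend on $D$, that each $x^{(b)}$ is determined by the gains known in block $b$, and that its total service $x$ is positive. Then Algorithm 1 has $\ell\le\Phi(x)$.*

*(b) There is a fixed distribution on tasks with the following property. For every algorithm and trace, $\ell\ge\Phi(\bar x)$ for each limit point $\bar x$, as $D\to\infty$, of the expected total service under this distribution.*

*Consequently, $\ell^*(\boldsymbol g)=\Phi^*(\boldsymbol g)$.*

*Proof.* (a) All estimates below are uniform over tasks. Lemma 1 gives $\mathbb E\|\bar w-w^*\|^2=O(\ln k/k)$. Let $e=\hat v-\nabla F(\bar w)$. Client $i$ replies $(1+o(1))Dx_i/t_i$ times in Step 2, so

$$\mathbb E\|e\|^2\le(1+o(1))\frac{Z^2\Phi(x)}{ED}.$$

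Given $\bar w$ and $\hat v$, Step 4 is SGD on $F+\langle e,\cdot\rangle$. Its minimizer $\tilde w$ satisfies $\nabla F(\tilde w)=-e$ and $\|\tilde w-w^*\|\le\|e\|/\mu$. Hence $\mathbb E\|\tilde w-\bar w\|^2=O(\ln k/k)$.

By Assumption 4, the gradient variance in Step 4 is at most

$$L^2\|w-\bar w\|^2\le2L^2\|\tilde w-\bar w\|^2+2L^2\|w-\tilde w\|^2.$$

Lemma 1 now gives $\mathbb E\|\hat w-\tilde w\|^2=O(\ln^2k/k^2)=o(1/D)$. Finally,

$$F(\hat w)-F^*\le\frac{\|\nabla F(\hat w)\|^2}{2\mu}\le\frac{(\|e\|+L\|\hat w-\tilde w\|)^2}{2\mu},$$

and Minkowski's inequality proves (a).

(b) Take $d=1$ and $F_i(w)=\frac\mu2(w-\theta_i)^2$, with $\nabla F_i(w,\xi)=\mu(w-\xi)$ and $\xi\sim\mathcal N(\theta_i,\sigma_i^2/\mu^2)$. Draw the $\theta_i$ independently from the squared-cosine density on $[-r,r]$. This density vanishes at the endpoints and has finite Fisher information $I_0$. All assumptions hold, $w^*=\sum_ip_i\theta_i$, and $F(\hat w)-F^*=\frac\mu2(\hat w-w^*)^2$. We may clip $\hat w$ to $[-r,r]$.

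Let $s_i$ be the derivative in $\theta_i$ of the log joint density of $\theta$ and the samples drawn. It equals the prior score plus $\frac{\mu^2}{\sigma_i^2}\sum(\xi-\theta_i)$, summed over client $i$'s distinct samples. Given $\theta$, the sample terms are martingale differences, and their number is bounded. Hence the $s_i$ are orthogonal and

$$\mathbb Es_i^2\le I_0+E\mu^2\,\mathbb E[n_i]/\sigma_i^2,$$

where $n_i$ is client $i$'s total number of rounds. Integration by parts gives $\mathbb E[(\hat w-w^*)s_i]=p_i$. By Bessel's inequality, $\mathbb E(\hat w-w^*)^2\ge\sum_ip_i^2/\mathbb Es_i^2$. Therefore

$$\frac{2\mu ED}{Z^2}\,\mathbb E[F(\hat w)-F^*]\ \ge\ \sum_i\frac{m_i^2}{t_i\mathbb E[n_i]/D+O(1/D)},$$

which proves (b). By convexity and compactness, limit points $\bar x$ exist and are total services of plans. Thus (a) and (b) give $\ell^*=\Phi^*$. ∎

Theorem 1 has two useful readings.

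- The loss is proportional to $\sum_ip_i^2\sigma_i^2/n_i$. This has the form of the sampling term in [1], where $n_i$ is $Kq_i$ times the number of rounds. Here it is also a lower bound for every algorithm.
- Only total service matters. A clairvoyant server can therefore listen to each client when its channel is good.

## 5 Adaptive Client Sampling with Channel Forecasts

If $H=B$, then $R^*=1$. In this section we assume $J=B-H\ge1$. We first define the quantity that determines $R^*$, and then prove the two bounds.

### 5.1 The Decoy Number

For an integer $M\ge2$ and $y\in[0,1]$, let

$$V_M=\max\{B,\ MH\},\qquad \varphi(y)=\frac1\rho\Big(\frac1B+\frac{y^2}{J}\Big).$$

Call $M$ *admissible* if there are disjoint groups of clients $C_1,\dots,C_M$ such that

$$m(C_j)^2\ \ge\ V_M\,\varphi(y)\quad\text{for all }j,\qquad\text{where } y=\sum_jm(C_j). \tag{6}$$

The *decoy number* $\Lambda$ is the largest admissible $M$, or $1$ if there is none. Informally, it counts the groups that are each too important to be rescued over a bad channel.

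### 5.2 Lower Bound for Problem P1

**Theorem 2 (Lower Bound).** *For every uplink-limited system, $R^*\ge\Lambda/450$.*

*Proof.* Since $R^*\ge1$, we may assume $M=\Lambda\ge2$. Take groups as in (6), and write $\omega_j=m(C_j)$, $V=V_M$ and $\varphi=\varphi(y)$. We construct a random trace, bound its clairvoyant loss, and then bound the service that one group receives online.

*Step 1: The trace.* Let $Q=\lceil J/2\rceil$, so that $Q\le J\le 2Q\le J+1\le B$. Rank the groups in uniformly random order, and call the group of rank 1 the *victim*. Clients outside the groups have gain $\rho$ throughout. The groups have the following gains.

- In the first $Q$ blocks, group $j$ has gain $\gamma_j=\omega_j^2/(J\varphi)$.
- In blocks $Q+1,\dots,B-Q$, every group has gain $1$.
- In block $B-u$, for $0\le u<Q$, the groups of rank at most
$$N_u=\max\big\{1,\ \lceil M(u/Q)^{3/4}\rceil\big\}$$
have gain $1$, and the others have gain $\rho$.

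These gains lie in $[1,\rho]$. Indeed, $\omega_j^2\ge V\varphi\ge J\varphi$ gives $\gamma_j\ge1$, and $J\varphi\ge y^2/\rho$ gives $\gamma_j\le\rho$.

*Step 2: The clairvoyant loss.* Let $\Gamma_i=\sum_bg_i^{(b)}$. Give client $i$ a fixed fraction $f_i$ of every block, in single-client rounds. Such a round lasts $\tau_i+t_i/g_i^{(b)}\le2t_i/g_i^{(b)}$, so the client's total service is at least $f_i\Gamma_i/2$. Taking $f_i\propto m_i/\sqrt{\Gamma_i}$ gives

$$\sqrt{\Phi^*}\le\sqrt2\sum_i\frac{m_i}{\sqrt{\Gamma_i}}. \tag{7}$$

Clients outside the groups contribute at most $1/\sqrt{\rho B}\le\sqrt\varphi$ to the sum. If the victim is group $j$, it contributes at most $\omega_j/\sqrt{\gamma_jQ}\le\sqrt{2\varphi}$.

For $1\le n<M$, the group of rank $n+1$ has gain $\rho$ whenever $u\le Q(n/M)^{4/3}$. This covers at least $Q(n/M)^{4/3}$ blocks. The expected share of that group is $y/M$. Hence the expected contribution of these groups is at most

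$$\frac{y}{\sqrt{\rho Q}}\cdot\frac1M\sum_{n=1}^{M-1}\Big(\frac Mn\Big)^{2/3}\le\frac{3y}{\sqrt{\rho Q}}\le3\sqrt{2\varphi}.$$

Substituting into (7),

$$\mathbb E\sqrt{\Phi^*}\le(8+\sqrt2)\sqrt\varphi\le\sqrt{90\varphi}. \tag{8}$$

*Step 3: The victim's service.* Draw the task as in Theorem 1(b). Condition on the task, the sample sequences and the algorithm's random seed, all of which are independent of the ranking. The service in block $b$ is then determined by the gains known in that block. Let $Y$ be the victim's total service divided by its squared share.

During the first $Q$ blocks, the forecast ends no later than block $Q+H-1\le B-Q$. It reveals nothing about the ranking. By (4), group $j$ receives service $\gamma_jf_j$ in such a block, for some $f_j\ge0$ with $\sum_jf_j\le1$. These blocks therefore contribute at most

$$\frac QM\max_j\frac{\gamma_j}{\omega_j^2}=\frac{Q}{MJ\varphi}\le\frac1{M\varphi}$$

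to $\mathbb EY$.

In a later block $b$, the forecast ends at block $B-v$, where $v=\max\{B-b-H+1,0\}$. The known gains reveal only the nested sets of groups that still have gain $1$. Given these sets, the victim is uniform among $c_b$ candidates, where $c_b=N_v$ if $v<Q$, and $c_b=M$ otherwise.

Every candidate has gain $1$ in block $b$. By (4) and (6), the block contributes at most $1/(c_bV\varphi)$ to $\mathbb EY$. The value $v=0$ occurs in at most $H$ blocks, and each positive value occurs at most once. Thus

$$\sum_{b>Q}\frac1{c_b}\le H+\frac1M\sum_{v=1}^{Q-1}\Big(\frac Qv\Big)^{3/4}+\frac BM\le\frac{MH+4Q+B}{M}\le\frac{4V}M .$$

Altogether, $\mathbb EY\le5/(M\varphi)$ for every $D$.

*Step 4: Comparison.* There are finitely many rankings. Choose a sequence $D\to\infty$ along which the expected total service converges for each of them, and let $\bar Y$ be the limit of $\mathbb E[Y\mid\text{ranking}]$. Theorem 1(b) and (5) give $\ell\ge1/\bar Y$. By Jensen's inequality,

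$$\mathbb E\sqrt\ell\ \ge\ (\mathbb E\bar Y)^{-1/2}\ \ge\ \sqrt{M\varphi/5}.$$

If $\ell\le R\,\Phi^*$ on every trace, then (8) gives $M\varphi/5\le90R\varphi$. Hence $R\ge M/450$. ∎

**Remark:** The bound holds even if the server knows the distribution of the trace. Each client's channel changes at most twice, and the competing schedule is only a fixed division of airtime chosen in hindsight.

### 5.3 Solving Problem P1 up to a Constant Factor

From here on, the computation times are arbitrary. Let $x^{*(b)}$ be an optimal clairvoyant plan, with total service $x^*$. We need two building blocks.

**Lemma 2 (Greedy Service with a Credit).** *Let $C$ be a set of clients, and let $z^{(0)}=h$ be positive on $C$. In block $b$, choose*

$$u^{(b)}\in\arg\min_{u\in X(g^{(b)})}\Phi_C(z^{(b-1)}+u),\qquad z^{(b)}=z^{(b-1)}+u^{(b)}. \tag{9}$$

*Then $z=z^{(B)}$ satisfies $\Phi_C(z)^2\le\Phi^*\,\Phi_C(h)$.*

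*Proof.* First-order optimality in (9), together with $z^{(b)}\ge z^{(b-1)}$, gives

$$\sum_{i\in C}\frac{m_i^2x_i^{*(b)}}{(z_i^{(b)})^2}\le\sum_{i\in C}\frac{m_i^2u_i^{(b)}}{(z_i^{(b)})^2}\le\Phi_C(z^{(b-1)})-\Phi_C(z^{(b)}).$$

Summing over $b$ and using $z\ge z^{(b)}$ yields $\sum_{i\in C}m_i^2x_i^*/z_i^2\le\Phi_C(h)$. By the Cauchy–Schwarz inequality, $\Phi_C(z)^2\le\Phi_C(x^*)\sum_{i\in C}m_i^2x_i^*/z_i^2$. ∎

Let $c$ minimize $\Phi$ over $X(\rho\mathbf 1)$. Since $x^*/B\in X(\rho\mathbf 1)$, we have $\Phi(c)\le B\Phi^*$. For a nonempty set $C$, define

$$s_i^C=\tfrac12\min\{c_i,\ m_i/m(C)\}\quad(i\in C),\qquad s_i^C=0\quad(i\notin C).$$

**Lemma 3 (Service on Any Channel).** *The vector $s^C$ lies in $X(g)$ for every $g\in[1,\rho]^N$, and $\Phi_C(s^C)\le2B\Phi^*+2m(C)^2$.*

*Proof.* Since $2s^C\le c$, some frequencies $\nu$ realize $2s^C$ under the gains $\rho\mathbf 1$. By (2), $T_{\mathbf 1}(S)\le T_{\rho\mathbf 1}(S)+\sum_{i\in S}t_i$. Hence

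$$\sum_S\nu_ST_{\mathbf 1}(S)\le1+\sum_i2s_i^C\le2 .$$

So $\nu/2$ realizes $s^C\in X(\mathbf 1)\subseteq X(g)$. The bound on $\Phi_C$ follows from $1/\min\{a,a'\}\le1/a+1/a'$. ∎

> **Algorithm 2: Client Sampling with a Forecast Window**
>
> 1. *Plan optimistically.* Minimize $\Phi(a+o)$ over $a=\sum_{b\le H}a^{(b)}$ with $a^{(b)}\in X(g^{(b)})$, and over $o\ge0$ with $\sum_io_i\le\rho J$. Let $A=\{i:o_i>a_i\}$ be the clients that rely mainly on unseen blocks.
> 2. *Split by share.* For $M\ge2$, let $\delta_M=\sqrt{V_M\varphi(m(A))}$, $A_1=\{i\in A:m_i\ge\delta_M\}$ and $A_2=A\setminus A_1$. Fix the smallest $M\ge2$ with $|A_1|<M$ and $m(A_2)<2M\delta_M$.
> 3. *Run Algorithm 1 on the average of four plans,* where a plan for an empty set is zero.
>    - **Known:** use $a^{(b)}$ in blocks $b\le H$.
>    - **Equal:** divide each block equally among the clients of $A_1$, in single-client rounds.
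>    - **Greedy:** use (9) on $A_2$, with credit $h_i=V_Mm_i/m(A_2)$. Write $u=\sum_bu^{(b)}$ and $A_3=\{i\in A_2:u_i<h_i\}$.
>    - **Rescue:** if $MH\le B$, use $s^{A_2}$ in every block. Otherwise, use $s^{A_3}$ in the last $H$ blocks.

The algorithm respects the forecast window. Step 1 uses only the first $H$ blocks. At the start of block $B-H+1$ the whole trace is known, so the server can simulate the remaining greedy steps and find $A_3$.

**Theorem 3 (Upper Bound).** *For all $\tau_i\ge0$ and $K\ge1$, Algorithm 2 has $\ell\le(72\Lambda+76)\,\Phi^*$ on every trace. Hence $R^*=\Theta(\Lambda)$, with absolute constants, for every uplink-limited system.*

*Proof.* We first bound $M$, and then show that each client is served well by one of the four plans.

*Step 1: $M\le\Lambda+1$.* Any value of $M$ that fails the test in Step 2 of the algorithm is admissible. If $|A_1|\ge M$, take $M$ singletons from $A_1$. If $m(A_2)\ge2M\delta_M$, add clients of $A_2$ one at a time to form $M$ groups with shares in $[\delta_M,2\delta_M)$. In both cases the total share is at most $m(A)$, so (6) holds because $\varphi$ is increasing. Since $\Lambda+1$ is not admissible, it passes the test.

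*Step 2: Clients outside $A$.* By (4), the last $J$ blocks supply total service at most $\rho J$. Therefore $\Phi(a+o)\le\Phi^*$. Outside $A$ we have $a_i\ge(a_i+o_i)/2$, so

$$\Phi_{A^c}(a)\le2\Phi^*. \tag{10}$$

On $A$ we have $a_i+o_i<2o_i$, so (5) gives $\Phi^*\ge m(A)^2/(2\rho J)$. Also, (4) and (5) give $\Phi^*\ge1/(\rho B)$. Together,

$$\varphi(m(A))\le3\Phi^*. \tag{11}$$

*Step 3: Clients in $A_1$.* No plan gives client $i$ more than $t_i/T_g(\{i\})$ in a block with gains $g$. The equal plan thus gives it total service at least $x_i^*/|A_1|$. Under this plan, $A_1$ contributes at most $(M-1)\Phi^*$.

*Step 4: Clients in $A_2$.* Suppose that $A_2$ is nonempty, and write $V=V_M$ and $z=h+u$. By the choice of $M$ and (11),

$$\Phi_{A_2}(h)=m(A_2)^2/V\le12M^2\Phi^*.$$

Lemma 2 then gives

$$\Phi_{A_2}(z)\le m(A_2)\sqrt{\Phi^*/V}\le3.5M\Phi^*. \tag{12}$$

By the definition of $A_3$,

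$$\Phi_{A_2\setminus A_3}(u)\le2\Phi_{A_2\setminus A_3}(z),\qquad \Phi_{A_3}(h)\le2\Phi_{A_3}(z). \tag{13}$$

We charge $A_2\setminus A_3$ to the greedy plan and $A_3$ to the rescue plan.

**Case 1: $MH\le B$.** Here $V=B$, and the rescue plan gives client $i\in A_2$ total service $\frac12\min\{Bc_i,h_i\}$. So $A_3$ contributes at most $2\Phi^*+2\Phi_{A_3}(h)$. By (12) and (13), all of $A_2$ contributes at most

$$2\Phi^*+4\Phi_{A_2}(z)\le17M\Phi^*.$$

**Case 2: $MH>B$.** Here $V=MH$. Since $\Phi_{A_3}(h)=m(A_3)m(A_2)/V$, inequalities (12) and (13) imply

$$m(A_3)^2\le4V\Phi^*.$$

By Lemma 3, the $H$ rescue blocks give

$$\Phi_{A_3}(Hs^{A_3})\le\frac{2B+8MH}{H}\,\Phi^*\le10M\Phi^*.$$

The rest of $A_2$ contributes at most $7M\Phi^*$, so the total is again at most $17M\Phi^*$.

*Step 5: Averaging.* The average of the four plans is feasible by convexity. It gives each client at least a quarter of its service under any one plan. Its value of $\Phi$ is therefore at most

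$$4\big(2+(M-1)+17M\big)\Phi^*\le(72\Lambda+76)\,\Phi^*.$$

Theorem 1(a) completes the proof. ∎

### 5.4 Properties of the Solution

*A simpler rule without forecasts.* Equation (1) gives $T_{\mathbf 1}(S)\le\rho T_{\rho\mathbf 1}(S)$, and so $X(\rho\mathbf 1)\subseteq\rho X(\mathbf 1)$. If $c'$ minimizes $\Phi$ over $X(\mathbf 1)$, then $\Phi(Bc')\le\rho\Phi^*$. Thus the fixed plan $c'$, which ignores the channel, has ratio at most $\rho$.

Now average this plan with the greedy plan (9) on all clients, using credit $h=Bc'$. The total service is $z/2$, and Lemma 2 gives

$$\ell\le2\sqrt\rho\ \Phi^*. \tag{14}$$

*Relation to the square-root rule.* For $K=1$, the optimality conditions of (9) say that client $i\in C$ is selected at frequency

$$\left[\frac{\lambda\,p_i\sigma_i}{\sqrt{t_i/g_i^{(b)}+\tau_i}}-\frac{z_i^{(b-1)}}{t_i}\right]_+ ,$$

where $\lambda$ is chosen to fill the block. This is the square-root rule of [1], with past and credited participation subtracted. For larger $K$, the convex programs have one variable per client set, and we make no claim about their running time.

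## 6 Analytical Evaluation

### 6.1 Comparison with Memoryless Sampling Schemes

Call a scheme *memoryless* if its expected service in block $b$ converges, as $D\to\infty$, to a function of $b$ and $g^{(b)}$ alone. By the law of large numbers, this covers i.i.d. sampling from any distribution $\boldsymbol q(b,g^{(b)})$, with any aggregation. In particular, it covers a fixed $\boldsymbol q$, and it covers solving the optimization problem of [1] afresh in each block with the current communication times.

**Theorem 4.** *Take $N$ identical clients with $\tau_i=0$, an integer $1\le P<N$, and $B=N-P$ blocks. Every memoryless scheme has ratio at least*

$$\rho\cdot\frac{(1-P/N)^2}{1+\rho/(P+1)}.$$

*Proof.* Order the clients uniformly at random. The last $P$ have gain $\rho$ throughout. For $b\le B$, the client in position $b$ has gain $\rho$ in block $b$ and gain $1$ otherwise. Call these $B$ clients transient.

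Given $g^{(b)}$, the current transient client is uniform among the $P+1$ clients with gain $\rho$. By (4), the transient clients together receive expected service at most $1+\rho/(P+1)$ per block. Hence, on some trace, Theorem 1(b) and (5) give

$$\ell\ge\frac{(B/N)^2}{B\,(1+\rho/(P+1))}.$$

A clairvoyant server gives a fraction $B/N$ of block $b$ to the current transient client, and a fraction $1/N$ to each of the last $P$ clients. Every client then receives total service $\rho B/N$, so $\Phi^*\le1/(\rho B)$. ∎

With $P=\lceil\sqrt N\rceil$, the bound tends to $\rho$ as $N\to\infty$. A plan that ignores the channel already guarantees $\rho$, while (14) guarantees $2\sqrt\rho$ on the same systems.

### 6.2 Impact of the Forecast Window $H$

**Corollary 1.** *Let $R_0=\min\{N,\ \sqrt\rho,\ 1+(\rho(B-H)/H)^{1/3}\}$.*

*(a) Every system has $R^*=O(R_0)$. Uplink-limited systems with equal shares have $R^*=\Theta(R_0)$.*

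*(b) Suppose that an uplink-limited system has shares $m_i\propto i^{-s}$ with $s>1$, and that $H\le B/2$. Then, with constants depending only on $s$,*

$$R^*=\Theta\Big(\min\Big\{N,\ \rho^{1/(2s)},\ (\rho B/H)^{1/(2s+1)}\Big\}\Big).$$

*Proof.* The case $H=B$ is immediate. Otherwise, by Theorems 2 and 3, it suffices to estimate $\Lambda$.

(a) An admissible $M$ is at most $N$, and its smallest group has share at most $y/M$. Thus $\rho y^2/M^2\ge V_M(1/B+y^2/J)$. This implies $M^2\le\rho$ and $M^3\le\rho J/H$, so $\Lambda\le R_0$.

For equal shares and $2\le M\le N$, form $M$ groups of $\lfloor N/M\rfloor$ clients. Each has share at least $1/(2M)$. Also, $\varphi(y)\le2/(\rho J)$ and $V_M\le\max\{2J,MH\}$. Hence (6) holds whenever $M^2\le\rho/16$ and $M^3\le\rho J/(8H)$. Together with $\Lambda\ge1$, this gives $\Lambda=\Omega(R_0)$.

(b) Here $1/(\rho B)\le\varphi(y)\le3/(\rho B)$. For $2\le M\le N$, the largest possible share of the smallest group is $\Theta(M^{-s})$. The first $M$ singletons attain this order. Conversely, at least $M/2$ groups avoid the $\lfloor M/2\rfloor$ largest clients, and their total share is $O(M^{1-s})$. Up to constants, (6) therefore reads $\rho M^{-2s}\ge\max\{1,MH/B\}$, which gives the claim. ∎

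Table 2 lists the regimes in part (a). Part (b) shows that the exponents become smaller when a few clients hold most of the total share.

**Table 2: Optimal ratio for $N\ge\sqrt\rho$ identical uplink-limited clients**

| Forecast window | Order of $R^*$ |
|---|---|
| $H\le B/\sqrt\rho$ | $\rho^{1/2}$ |
| $B/\sqrt\rho\le H\le B/2$ | $(\rho B/H)^{1/3}$ |
| $B/2\le H\le B$ | $1+\big(\rho(B-H)/B\big)^{1/3}$ |

### 6.3 Time to a Target Loss

The gains above concern the loss at a deadline. They do not carry over to the worst-case time needed to reach a target loss.

Take two identical clients with $\tau_i=0$, $H=1$ and $2\le B\le\rho/8$. Both have gain $\rho$ in block 1, a uniformly random one has gain $\rho$ in block 2, and all other gains are $1$. A clairvoyant server reaches $\Phi=1/(2\rho)$ after two blocks.

An online server gives the unlucky client expected total service at most $\rho/2+B\le5\rho/8$, and the lucky client at most $3\rho/2+B\le13\rho/8$. By Theorem 1(b) and Jensen's inequality, its loss after all $B$ blocks is, on one of the two traces, at least

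$$\frac1{4\rho}\Big(\frac85+\frac8{13}\Big)>\frac1{2\rho}.$$

Without forecasts or extra bandwidth, every algorithm can thus be slower than the clairvoyant server by a factor of order $\rho$.

## 7 Conclusion and Future Work

We determined how far the offline client sampling of [1] can be improved under arbitrarily changing channels, for strongly convex, mean-square smooth tasks in the limit of long blocks. For uplink-limited systems, the optimal ratio to the clairvoyant loss is the decoy number $\Lambda$, up to absolute constants. For many identical clients it has order $\sqrt\rho$ with short forecasts and follows a cube-root law with longer ones. Rules that react only to the current channel can lose the full factor $\rho$.

Several questions remain open. The constants in Theorems 2 and 3 are far apart. Our lower bound does not cover systems in which computation is the bottleneck, and our analysis does not cover blocks that hold only a few rounds. It would also be useful to know how the cube-root law changes when forecasts contain errors.

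## References

[1] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Adaptive heterogeneous client sampling for federated learning over wireless networks," arXiv:2404.13804, 2024.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] W. G. Cochran, *Sampling Techniques*, 3rd ed. Wiley, 1977.

[4] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," arXiv:2010.13723, 2020.

[5] C. Mohri, A. Globerson, H. Kaplan, T. Koren, and Y. Mansour, "Cost-aware learning," arXiv:2604.28020, 2026.

[6] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," arXiv:2305.12387, 2023.

[7] J. Perazzone, S. Wang, M. Ji, and K. S. Chan, "Communication-efficient device scheduling for federated learning using stochastic optimization," in *Proc. IEEE INFOCOM*, 2022.

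[8] J. Xu and H. Wang, "Client selection and bandwidth allocation in wireless federated learning networks: A long-term perspective," arXiv:2004.04314, 2020.

[9] S. Banerjee, V. Gkatzelis, A. Gorokh, and B. Jin, "Online Nash social welfare maximization with predictions," arXiv:2008.03564, 2020.

[10] S. Barman, A. Khan, and A. Maiti, "Universal and tight online algorithms for generalized-mean welfare," arXiv:2109.00874, 2021.

[11] Z. Huang, C. S. Lee, X. Shu, and Z. Wang, "The long arm of Nashian allocation in online $p$-mean welfare maximization," arXiv:2504.13430, 2025.

[12] N. R. Devanur and K. Jain, "Online matching with concave returns," in *Proc. ACM STOC*, 2012.

[13] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *Proc. ACM STOC*, 1990.

[14] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NeurIPS*, 2013.

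[15] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," in *Proc. COLT*, 2015.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.
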